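# hmMDPs: a Sharp Limit on Approximating Adaptive Management Problems with α-Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive management problems are often written as hidden model MDPs (hmMDPs), in which the state is observed and one of $k$ fixed models governs the dynamics. We ask how many α-vectors are needed to approximate the optimal discounted value of one fixed hmMDP within $\varepsilon$ at every belief. Convexity alone gives $O(\varepsilon^{-(k-1)/2})$. We show that no smaller exponent holds for the whole class. For every $k\ge3$, discount factor in $(0,1)$ and $\eta>0$, we construct a single hmMDP with two observable states that needs $\Omega(\varepsilon^{-(k-1)/2+\eta})$ vectors as $\varepsilon\to0$. Its rewards depend on the model, and its number of actions depends on $\eta$ but not on $\varepsilon$. The same bound holds for belief grids with convex interpolation, and for sets of policies that are near-optimal on average over a uniformly drawn prior. We then show that $\eta$ cannot be removed for α-vectors. Every discounted hmMDP has an exponent strictly below $(k-1)/2$, by a margin that depends only on the numbers of states and actions and on the discount factor.

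## Introduction

Managers of a threatened population usually have to act before they know how it will respond. Adaptive management treats the competing explanations as candidate models and revises their weights as monitoring data arrive. Chadès et al. (2012) formalized this as the hidden model MDP (hmMDP), a Mixed Observability MDP (Ong et al. 2010) whose hidden variable never changes. They proved that the finite-horizon problem is PSPACE-complete, simplified the α-vector backup, and proposed α-vector solvers in place of the belief grids used in ecology. A simpler backup lowers the cost of each vector. It leaves open how many vectors are needed.

Finitely many vectors suffice for any positive error $\varepsilon$ (Sondik 1971). With $d+1$ hidden values, covering the belief simplex gives $O(\varepsilon^{-d})$ points or vectors (Lovejoy 1991; Pineau, Gordon, and Thrun 2003). Approximation theory for convex bodies improves the number of vectors to $O(\varepsilon^{-d/2})$ (Dudley 1974; Bronshtein and Ivanov 1975). This is trivially tight if the problem may change with $\varepsilon$: give it one action for each of $\varepsilon^{-d/2}$ tangents to a paraboloid. Such examples say nothing about the convergence of a solver on a given problem. The same is true of known results on the growth of exact backups (see Hauskrecht 2000), and of complexity results for the related multi-environment models (Raskin and Sankur 2014; Chatterjee et al. 2025; Bordais and Raskin 2026; Brice et al. 2026). We know of no earlier lower bound by a positive power of $1/\varepsilon$ for a fixed hmMDP, and of no general upper bound with exponent below $d/2$.

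In this paper we prove both. Over discounted hmMDPs with $d+1$ models, the exponent of the number of α-vectors has supremum exactly $d/2$, and no hmMDP attains it. The results concern accuracy over all beliefs, or on average over them. They do not limit a solver that serves a single prior.

### Case Study

The Gouldian finch problem of Chadès et al. (2012) has two observable states, Low and High, and four expert models. Two-state problems have since received a dedicated solver (Pascal et al. 2021). Although the finch problem is small, MO-SARSOP accumulated 38,137 vectors on it while reaching an error of 0.055. One might hope that two states and a static model force a much more compact solution. Our construction shows that they do not. With two states, four experts, model-dependent rewards and enough actions, a fixed problem can require on the order of $\varepsilon^{-1.49}$ vectors.

We first define the quantities to be bounded. We then construct the hard problems, prove the upper bound, and return to the management of a two-state population.

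## hmMDPs

We consider infinite-horizon hmMDPs, specified by:

- finite sets $X$ of observable states and $A$ of actions;
- a set $Y=\{0,\dots,d\}$ of $k=d+1\ge2$ models;
- diagonal matrices $P(x,a,x')$ whose entry $y$ is $p_y(x'|x,a)$;
- reward vectors $r(x,a)\in\mathbb R^k$ whose entry $y$ is $r_y(x,a)$;
- a discount factor $\gamma\in(0,1)$.

As in Chadès et al. (2012), the manager observes states only. A policy $\pi$ may use the history and may randomize. Its expected discounted returns from $x$ in the $k$ models form a vector $\alpha^\pi(x)$. The entries of these vectors are bounded in absolute value by $R=\max|r_y(x,a)|/(1-\gamma)$.

We work with unnormalized beliefs $w\in\mathbb R_+^k$. The optimal value $V(x,w)=\sup_\pi\alpha^\pi(x)\cdot w$ is convex and positively homogeneous in $w$, and

$$V(x,w)=\max_{a}\Big[r(x,a)\cdot w+\gamma\sum_{x'}V\big(x',P(x,a,x')w\big)\Big].\tag{1}$$

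The backup on the right is monotone, and it is a contraction for the norm $\sup|V(x,w)|/\|w\|_1$.

Let $\Delta$ be the belief simplex and fix a state $x$. We measure the size of a solution in three ways:

- $N_\alpha(\varepsilon)$ is the least size of a set $\Gamma\subset\mathbb R^k$ such that $|V(x,b)-\max_{\alpha\in\Gamma}\alpha\cdot b|\le\varepsilon$ for all $b\in\Delta$;
- $N_{\rm grid}(\varepsilon)$ is the least size of a set $\mathcal G\subset\Delta$ such that every $b\in\Delta$ is a convex combination $\sum_{g\in\mathcal G}c_g\,g$ with $\sum_g c_gV(x,g)\le V(x,b)+\varepsilon$;
- $N_{\rm avg}(\varepsilon)$ is the least size of a set $\Pi$ of policies such that $V(x,b)-\max_{\pi\in\Pi}\alpha^\pi(x)\cdot b$ has mean at most $\varepsilon$ for $b$ uniform on $\Delta$.

The second quantity covers regular and irregular grids, with any rule that interpolates by writing a belief as a convex combination of grid points. If the stored and interpolated values are accurate within $\varepsilon/2$, the grid has at least $N_{\rm grid}(\varepsilon)$ points.

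Asymptotic bounds in $\varepsilon$ refer to $\varepsilon\to0$, and their constants may depend on the hmMDP.

## From Recursive Schemes to Two-State hmMDPs

**Proposition 1.** *Let $d\ge2$, $\gamma\in(0,1)$ and $\eta>0$. There is an hmMDP with two observable states, $d+1$ models and discount $\gamma$ for which, at both states,*

$$N_\alpha(\varepsilon),\ N_{\rm grid}(\varepsilon),\ N_{\rm avg}(\varepsilon)=\Omega\big(\varepsilon^{-d/2+\eta}\big).$$

*All its transition probabilities are positive, and its data are rational if $\gamma$ is. For $d=1$ the same bounds hold at one state of an hmMDP with six observable states.*

We first show that two observable states can simulate a class of recursions with many nodes, by storing the current node in the belief. We then design a recursion whose solution bends at arbitrarily fine scales.

### Definition of a Scheme

**Definition 1** (SCHEME). *A scheme of width $L$ consists of:*

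- *a finite set $Q$ of nodes, each with a finite nonempty set of options;*
- *for each option $a$, a vector $r_a\in\mathbb R^k$ and a list of between $1$ and $L$ pairs $(q_i,D_i)$, where $q_i\in Q$ and $D_i$ is diagonal with diagonal entries in $(0,1]$.*

*We require that:*

1. *in each $D_i$, the entries for models $0,\dots,d-1$ are equal;*
2. *$r_a(d)\le0$ for every option, and every node has an option with $r_a(d)=0$.*

*For $0<\beta<1/L$, the value of the scheme is the unique solution with $|W(q,w)|=O(\|w\|_1)$ of*

$$W(q,w)=\max_{a\text{ at }q}\Big[r_a\cdot w+\beta\sum_iW(q_i,D_iw)\Big].\tag{2}$$

Existence and uniqueness follow by contraction. Iterating from zero shows that $W(q,\cdot)$ is convex and positively homogeneous. For $0<\delta\le1$, define the cone

$$C_\delta=\{w\in\mathbb R_+^k:\ w_0>0,\ \ w_0\le w_y\le(1+\delta)w_0\text{ for }1\le y<d\}.$$

A positive diagonal matrix satisfying condition 1 maps $C_\delta$ into itself.

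### Storing the Node in the Belief

**Lemma 1.** *Let $d\ge2$. Take a scheme of width $L$, a node $q$, and $\beta=(\gamma/2)^{L+1}$. There are a two-state hmMDP with discount $\gamma$ and positive transition probabilities, a number $\delta\in(0,1]$, a positive diagonal matrix $G$ and a linear form $\lambda$ such that*

$$V(x,Gw)=\lambda(Gw)+W(q,w)\qquad\text{for both states }x\text{ and all }w\in C_\delta.$$

*The hmMDP has $O(L)$ actions per option. It is rational if $\gamma$ and the scheme are.*

Each node receives an address, which is a value of the odds between models 1 and 0. Moving the posterior between prescribed addresses is a form of belief splitting (Aumann and Maschler 1995). A large proper scoring rule (Savage 1971) then makes the manager use only the actions of the current address.

*Proof.* **Step 1: two outcomes per move.** We enlarge the set of nodes so that every option becomes a sequence of *moves*. A move has two outcomes $(s_1,P_1)$ and $(s_2,P_2)$, where the $s_j$ are nodes and the $P_j$ are positive diagonal matrices with $P_1+P_2=I$.

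For each option $a$, create a new full binary tree with one leaf for each pair $(q_i,D_i)$. Let $h_i\le L-1$ be the depth of leaf $i$. The moves are as follows.

- At the node owning $a$, one move earns $r_a$. It leads with probability $1/2$ to the root of the tree, and otherwise to a new *dead* node.
- An inner tree node leads to each child with probability $1/2$.
- Leaf $i$ leads to $q_i$ with probabilities $\frac12(\gamma/2)^{L-1-h_i}D_i$, and otherwise to a new dead node.
- A dead node has two equally likely outcomes, both leading to itself.

Moves of the last three kinds earn zero. Conditions 1 and 2 hold for the moves. Let $W^+$ solve

$$W^+(s,w)=\max_{a\text{ at }s}\Big[r_a\cdot w+\gamma\sum_{j=1}^2W^+(s_j,P_jw)\Big].\tag{3}$$

Dead nodes have value zero. The discounted weight of the route through leaf $i$ is

$$(\gamma/2)^{h_i+1}\cdot\gamma\cdot\tfrac12(\gamma/2)^{L-1-h_i}D_i=\beta D_i.$$

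Hence $W^+$ satisfies (2) on $Q$, and equals $W$ there.

**Step 2: addresses.** Write $p_j$ for the common entry of $P_j$ in models 0 and 1. We choose distinct positive rationals $\rho_s$ such that every move at $s$ satisfies

$$\rho_s=p_1\rho_{s_1}+p_2\rho_{s_2}.\tag{4}$$

Treat the addresses of the leaves and of the nodes of $Q$ as independent variables in $(1,2)$. Give an inner node the mean address of its children. If a move at a live node $s$ has a live outcome $s_1$ and a dead outcome $s_2$, put $\rho_{s_2}=(\rho_s-p_1\rho_{s_1})/p_2$. This is positive because $p_1\le1/2$. Now (4) holds for all moves.

The addresses are pairwise different linear forms in the variables. The form of an inner node has positive coefficients on exactly the leaves below it. Only dead nodes have negative coefficients, and the positive and negative parts of such a form identify $s$ and $s_1$. A rational point outside finitely many hyperplanes therefore gives distinct addresses.

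**Step 3: the hmMDP.** Let $G_s=\mathrm{diag}(1,\rho_s,1,\dots,1)$ and

$$\phi(v)=-2\sqrt{v_0v_1},\qquad \ell_s(v)=-\sqrt{\rho_s}\,v_0-v_1/\sqrt{\rho_s}.$$

The inequality of arithmetic and geometric means gives $\ell_s\le\phi$. Let $K>0$ be a constant to be chosen. Let $\lambda_s$ be a rational linear form in $(v_0,v_1)$ whose coefficients are within 1 of those of $K\ell_s$. Define the hmMDP as follows.

- $X=\{\text{High},\text{Low}\}$, and $A$ is the set of all moves of all nodes. Every action is available in both states.
- A move $a$ of node $s$ leads to High with probabilities $\tilde P_1$ and to Low with probabilities $\tilde P_2$, where $\tilde P_j=G_{s_j}P_jG_s^{-1}$. By (4), $\tilde P_1+\tilde P_2=I$.
- Its reward vector is given by $\tilde r_a\cdot v=r_a\cdot G_s^{-1}v+\lambda_s(v)-\gamma\sum_j\lambda_{s_j}(\tilde P_jv)$.

Nothing depends on the current state, so we write $V(v)$. Put $\tau_a=\sum_jp_j\sqrt{\rho_{s_j}/\rho_s}$. By (4) and concavity, $\tau_a\le1$. Substitution gives

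$$\sum_j\ell_{s_j}(\tilde P_jv)=\tau_a\ell_s(v),\qquad\sum_j\phi(\tilde P_jv)=\tau_a\phi(v).\tag{5}$$

Consequently

$$\tilde r_a\cdot v=K(1-\gamma\tau_a)\ell_s(v)+e_a\cdot v,$$

where the entries of $e_a$ are bounded in absolute value by some $R_0$ independent of $K$. Since $d\ge2$, we also have $e_a(d)=r_a(d)\le0$.

**Step 4: moves of other nodes are not optimal.** Let $m(v)=v_0+\dots+v_{d-1}$, $R_1=R_0/(1-\gamma)$ and $U=K\phi+R_1m$. By (5), for a move $a$ of any node $\bar s$,

$$\tilde r_a\cdot v+\gamma\sum_jU(\tilde P_jv)\le U(v)-K(1-\gamma)(\phi-\ell_{\bar s})(v).\tag{6}$$

The backup of $U$ is thus at most $U$, which implies $V\le U$. The right side of (6) therefore also bounds the value of playing $a$ at $v$ and continuing optimally.

For a lower bound, consider the policy that starts at a node $s$, tracks the outcomes, and always plays a move of its current node with $r_a(d)=0$. By (5), the terms containing $K$ telescope. This gives

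$$V(v)\ge K\ell_s(v)-R_1m(v).\tag{7}$$

Now let $v=G_sw$ with $w\in C_\delta$. For every node $\bar s$,

$$(\phi-\ell_{\bar s})(v)=\frac{w_0}{\sqrt{\rho_{\bar s}}}\Big(\sqrt{\rho_{\bar s}}-\sqrt{\rho_sw_1/w_0}\Big)^2.$$

When $w_1=w_0$, this is zero for $\bar s=s$ and positive otherwise. There are finitely many nodes, and $m(v)/w_0$ is bounded. Hence there are $\delta,c>0$, independent of $K$, such that

$$(1-\gamma)(\phi-\ell_{\bar s})(v)\ge(\phi-\ell_s)(v)+c\,m(v)$$

for all $\bar s\ne s$ and $w\in C_\delta$. By (6), a move of $\bar s$ has value at most $K\ell_s(v)+(R_1-Kc)m(v)$. Choose $K>2R_1/c$. Then (7) shows that this move is not optimal.

**Step 5: the values agree.** Define $f(s,w)=V(G_sw)-\lambda_s(G_sw)$. We have $\tilde P_jG_sw=G_{s_j}P_jw$, so Step 4 shows that $f$ satisfies (3) on $C_\delta$. Each $P_j$ maps $C_\delta$ into itself. Contraction on this cone gives $f=W^+$ there. Take $G=G_q$ and $\lambda=\lambda_q$. □

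### A Scheme That Folds the Belief

Composing a sawtooth map with itself is a standard source of oscillation in deep networks (Montúfar et al. 2014; Telgarsky 2016), and Yarotsky (2017) sums such compositions to approximate a parabola. Those constructions add layers to reach finer scales. We need all scales in one finite scheme, so we use the weight of model $d$ as a clock. Its odds double at each step, and an input is read when they reach a fixed window.

For an integer $t\ge0$ and $z\in[0,1]^d$, let

$$w^t(z)=\big(1,\ 1+z_1,\ \dots,\ 1+z_{d-1},\ 2^{-t}(7-z_d)\big).$$

The *second difference* of a function $f$ at three equally spaced collinear points $z^-,z^0,z^+$ is $f(z^-)+f(z^+)-2f(z^0)$.

**Lemma 2.** *Let $d\ge1$, let $B\ge3$ be odd, let $0<\beta<1/(4d)$, and put $\theta=\beta/(8B^2)$. There is a rational scheme of width $4d$, with $O(dB)$ options and a node $q$, that has the following property. For every $t\ge0$ and $z,z'\in[0,1]^d$ with $\|z-z'\|_\infty\ge3B^{-t}$, the function $W(q,w^t(\cdot))$ has a second difference of at least $2\beta\theta^t$ on the segment $[z,z']$.*

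*Proof.* **The fold.** Write $\xi_+=\max(\xi,0)$ and let

$$T(u,\sigma)=Bu+2\sum_{n=1}^{B-1}(-1)^n(Bu-n\sigma)_+.$$

On $[0,1]$, the map $T(\cdot,1)$ takes the values 0 and 1 alternately at the multiples of $1/B$, and is affine between them. Its $t$-th iterate $T^t$ does the same at the multiples of $B^{-t}$. With $n$ ranging over $1,\dots,B-1$, define

$$F_1=B^{-2}\Big[Bu+2\sum_{n\text{ even}}(Bu-n\sigma)_+\Big],\qquad F_2=2B^{-2}\sum_{n\text{ odd}}(Bu-n\sigma)_+,$$

and $F_3=B^{-2}\sigma$, $F_4=0$. Then $F_1-F_2=B^{-2}T$. Each $F_j$ is convex and is linear on each of $O(B)$ sectors of the plane. It is therefore a maximum of $O(B)$ forms $cu+c'\sigma$. Summing coefficients shows that $|c|,|c'|\le1$.

**The window.** Let $\zeta_0=w_0$, let $\zeta_i=w_i-w_0$ for $1\le i<d$, and let $\zeta_d=7w_0-w_d$. For each such form $\zeta$, put

$$E_\zeta^+=(7w_0-w_d+\zeta)_++(4w_0-w_d)_+,\qquad E_\zeta^-=(7w_0-w_d)_++(4w_0-w_d+\zeta)_+.$$

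Each of these is a maximum of four linear forms. One of the four is zero, and none has a positive coefficient on $w_d$. For $w\in C_1$, checking the signs of the four brackets gives:

- $E_\zeta^+=E_\zeta^-$ if $w_d\le4w_0$;
- $E_\zeta^+-E_\zeta^-=\zeta$ if $6w_0\le w_d\le7w_0$;
- $E_\zeta^+=E_\zeta^-=0$ if $w_d\ge8w_0$.

**The scheme.** Let $\Lambda=\mathrm{diag}(\frac12,\dots,\frac12,1)$. For each $i\in\{1,\dots,d\}$, create a block of four nodes with values $W_1,\dots,W_4$. Write $u=W_1-W_2$, $\sigma=W_3-W_4$ and $(E_1,E_2,E_3,E_4)=(E^+_{\zeta_i},E^-_{\zeta_i},E^+_{\zeta_0},E^-_{\zeta_0})$.

An option of node $j$ selects one form of $E_j$ as its reward, and one form $cu+c'\sigma$ of $F_j$. Its successors are the four nodes of the block, with matrices

$$(\tfrac12+\tfrac c4)\Lambda,\quad(\tfrac12-\tfrac c4)\Lambda,\quad(\tfrac12+\tfrac{c'}4)\Lambda,\quad(\tfrac12-\tfrac{c'}4)\Lambda.$$

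Equation (2) becomes

$$W_j(w)=E_j(w)+\frac\beta2\sum_{j'=1}^4W_{j'}(\Lambda w)+\frac\beta4F_j\big(u(\Lambda w),\sigma(\Lambda w)\big).\tag{8}$$

Finally, add a node $q$ with one option. Its reward is zero and its successors are all $4d$ block nodes, each with matrix $I$. Conditions 1 and 2 hold.

**Its value.** The set $\{w\in C_1:w_d\ge8w_0\}$ is invariant under $\Lambda$, and every $E_j$ vanishes on it. By contraction, every $W_j$ vanishes there too. This set contains $\Lambda w^0(z)$, so (8) gives $u(w^0(z))=z_i$ and $\sigma(w^0(z))=1$.

For $t\ge1$ we have $\Lambda w^t(z)=\frac12w^{t-1}(z)$. Also $E_1=E_2$ and $E_3=E_4$ at $w^t(z)$. Subtracting the equations (8) in pairs gives, by induction,

$$u(w^t(z))=\theta^tT^t(z_i),\qquad\sigma(w^t(z))=\theta^t.$$

Suppose $|z_i-z_i'|\ge3B^{-t}$. The segment $[z,z']$ then contains three equally spaced points whose $i$-th coordinates are consecutive multiples of $B^{-t}$. At these points the second difference of $u(w^t(\cdot))$ in block $i$ is $\pm2\theta^t$.

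Since $w^t$ is affine, every block node has a convex value as a function of $z$, and hence a nonnegative second difference. So one of $W_1,W_2$ in block $i$ has second difference at least $2\theta^t$. The value of $q$ is $\beta$ times the sum of all block values, and the claim follows. □

### Complexity of the Value Function

*Proof of Proposition 1.* Let $\beta=(\gamma/2)^{4d+1}$, which does not depend on $B$, and take the scheme of Lemma 2. If $d\ge2$, apply Lemma 1.

If $d=1$, use the five nodes as observable states, with transition matrices $(\beta/\gamma)D_i$. Send the remaining probability to an absorbing state with reward zero, and repeat options so that all states have equally many actions. The identity in Lemma 1 then holds at $x=q$, with $G=I$, $\lambda=0$ and $\delta=1$.

Let $Z=[0,\delta]^d$. For $z\in Z$, let $b^t(z)\in\Delta$ be the normalization of $Gw^t(z)$. The norm $\|Gw^t(z)\|_1$ is at most a constant $c_0$ independent of $t$ and $z$. Put $\varepsilon_t=\beta\theta^t/(2c_0)$. Call $\alpha$ a *minorant* if $\alpha\cdot b\le V(x,b)$ on $\Delta$, and call $V(x,b)-\alpha\cdot b$ its *loss* at $b$.

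**Claim.** If a minorant has loss at most $\varepsilon_t$ at both $b^t(z)$ and $b^t(z')$, then $\|z-z'\|_\infty<3B^{-t}$.

The function $V(x,Gw^t(\cdot))-\alpha\cdot Gw^t(\cdot)$ is convex and nonnegative. It is at most $\beta\theta^t/2$ at $z$ and $z'$, and hence on the whole segment. Its second differences there are thus at most $\beta\theta^t$. It differs from $W(q,w^t(\cdot))$ by an affine function, so Lemma 2 proves the claim.

In particular, the set of $z\in Z$ at which one minorant has loss at most $\varepsilon_t$ has volume at most $(3B^{-t})^d$.

**Vectors.** Suppose $\Gamma$ has error at most $\varepsilon_t/2$. Subtracting $\varepsilon_t/2$ from all entries gives minorants, and at every belief one of them has loss at most $\varepsilon_t$. Comparing volumes gives $|\Gamma|\ge(\delta B^t/3)^d$.

**Policies.** Policy vectors are minorants. If $|\Pi|\le\frac12(\delta B^t/3)^d$, then on at least half of $Z$ all of them have loss above $\varepsilon_t$. The map $b^t$ is an affine map of determinant $\pm2^{-t}$, onto the last $d$ coordinates of $w^t$, followed by a fixed diffeomorphism on a compact set. Its Jacobian is therefore at least a constant times $2^{-t}$. The mean loss over $\Delta$ is then at least a constant times $2^{-t}\varepsilon_t$.

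**Grids.** Let $\mathcal G$ achieve error $\varepsilon_t$. Place $\lfloor\delta B^t/6\rfloor^d$ disjoint open cubes of side $6B^{-t}$ in $Z$. Let $z$ be the centre of one of them, and take a minorant with zero loss at $b^t(z)$.

The convex combination representing $b^t(z)$ has mean loss at most $\varepsilon_t$. So some $g\in\mathcal G$ has loss at most $\varepsilon_t$, and by convexity so does the whole segment from $b^t(z)$ to $g$. By the claim, this segment cannot reach the boundary of the image of the cube under $b^t$. Each of these disjoint images thus contains a grid point.

**The exponent.** We have shown that there are $c_1,c_2>0$ such that, for large $t$, all three sizes are at least $c_1B^{dt}$ whenever $\varepsilon\le c_2(\theta/2)^t$. Taking the largest such $t$ gives the lower bound $\Omega(\varepsilon^{-\omega})$, where

$$\omega=\frac{d\ln B}{2\ln B+\ln(16/\beta)}.$$

Any odd $B\ge3$ with $\ln B\ge d\ln(16/\beta)/(4\eta)$ gives $\omega\ge d/2-\eta$. □

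For fixed $d$ and $\gamma$, the construction uses $2^{O(1/\eta)}$ actions as $\eta\to0$.

## Solution Methods

We now show that the loss of $\eta$ in Proposition 1 is unavoidable for α-vectors. The next result also shows that, with the states and discount fixed, the number of actions must grow as $\eta\to0$.

**Proposition 2.** *For all $|X|$, $|A|$ and $\gamma\in(0,1)$ there is $\eta>0$ such that every hmMDP with these parameters, and with any number $d+1\ge2$ of models, satisfies at every state*

$$N_\alpha(\varepsilon),\ N_{\rm avg}(\varepsilon)=O\big(\varepsilon^{-d/2+\eta}\big).$$

We first show that along any line, almost all the curvature of $V$ sits at a few points. This makes $V$ cheap to approximate on most of the simplex. A volume argument then handles the remaining beliefs.

### Curvature Along a Line

For a convex Lipschitz function $v$ on an interval, $v''$ denotes the measure with $v''((a,b))=v'(b-)-v'(a+)$. Given a partition into subintervals, the *residual* of a measure is its total mass on their interiors.

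**Lemma 3.** *Let $f_1,\dots,f_M$ be convex Lipschitz functions on a compact interval $J$, and suppose $f_i''\le\mu$ on its interior for all $i$. Let $v=\max_if_i$. Then $J$ has a partition into at most $2M+1$ intervals for which $v''$ has residual at most $2\mu(\operatorname{int}J)$.*

*Proof.* Whenever the set $\{v=f_i\}$ is nonempty, let $[a_i,b_i]$ be its convex hull. We have $v\ge f_i$, with equality at both ends. If $a_i<b_i$, this gives $v'(a_i+)\ge f_i'(a_i+)$ and $v'(b_i-)\le f_i'(b_i-)$. Hence $v''((a_i,b_i))\le\mu((a_i,b_i))$.

These intervals cover $J$. Take a minimal subcover. No point lies in three of its members, since one of the three would be contained in the union of the other two. Cut $J$ at the endpoints of the subcover and add the inequalities. □

**Lemma 4.** *There is $\kappa\ge1$, depending only on $|X|$, $|A|$ and $\gamma$, with the following property. Let $x\in X$, $w,w'\in\mathbb R_+^k$ and $v(\tau)=V(x,w+\tau(w'-w))$. For every integer $j\ge0$, some partition of $[0,1]$ into at most $\kappa^j$ intervals gives $v''$ a residual of at most $2^{1-j}R\|w'-w\|_1$.*

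*Proof.* Choose $t\ge1$ such that $n=(t+1)^{|X|^2|A|}$ satisfies $4n\gamma^t\le1$. Let $M$ be the number of deterministic $t$-step policies from a given state, and put $\kappa=(2M+1)n$. We use induction on $j$. The case $j=0$ holds because $|v'|\le R\|w'-w\|_1$.

Group the $t$-step histories from $x$ by their counts of each transition. There are at most $n$ groups. The histories in a group $c$ share a final state $x_c$. They also share the product $D_c$ of their transition matrices, because diagonal matrices commute. This is where we use the assumption that the model is static.

Let $n_\pi(c)$ be the number of histories in $c$ that are consistent with a deterministic policy $\pi$, and let $n(c)=\max_\pi n_\pi(c)$. The entries of $n_\pi(c)D_c$ are probabilities, so the entries of $n(c)D_c$ are at most 1. Write $w(\tau)=w+\tau(w'-w)$ and

$$v_c(\tau)=V\big(x_c,n(c)D_cw(\tau)\big),\qquad\mu=\gamma^t\sum_cv_c''.$$

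Applying (1) $t$ times gives $v=\max_\pi f_\pi$, where $f_\pi$ is an affine function plus $\gamma^t\sum_cn_\pi(c)V(x_c,D_cw(\tau))$. Hence $f_\pi''\le\mu$ for every $\pi$.

Apply the induction hypothesis to each $v_c$ and take the common refinement of the partitions. It has at most $n\kappa^j$ intervals, and $\mu$ has residual at most $n\gamma^t2^{1-j}R\|w'-w\|_1$. Now apply Lemma 3 on each interval. We obtain at most $\kappa^{j+1}$ intervals. Since $4n\gamma^t\le1$, the residual of $v''$ is at most $2^{-j}R\|w'-w\|_1$. □

### From Most Beliefs to All Beliefs

Identify $\Delta$ with $\{b\in\mathbb R_+^d:\sum_ib_i\le1\}$. We use the following form of Mahler's inequality (Mahler 1939; see Kuperberg 2008 for bodies that are not symmetric). There is $c_d>0$ such that every compact convex $S\subset\mathbb R^d$ with 0 in its interior satisfies

$$\operatorname{vol}(S)\operatorname{vol}(S^\circ)\ge c_d,\qquad S^\circ=\{g:\ g\cdot h\le1\text{ for all }h\in S\}.\tag{9}$$

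The idea of using (9) to combine primal and dual sampling comes from work on polytope approximation by Arya, da Fonseca, and Mount (2012).

**Lemma 5.** *Let $f$ be convex and Lipschitz on $\mathbb R^d$, let $0<\varepsilon\le1/2$, and let $\nu\ge\varepsilon$. Suppose the maximum of $n$ affine functions below $f$ is within $\varepsilon$ of $f$ on $\Delta$, except on a set of volume at most $\nu$. Then adding $O(\sqrt\nu\,\varepsilon^{-d/2}\log(1/\varepsilon))$ affine functions gives error at most $4\varepsilon$ on all of $\Delta$. The constant depends only on $d$ and the Lipschitz constant.*

*Proof.* Let $\bar f=f+\operatorname{dist}(\cdot,\Delta)$, and let $L_0\ge1$ be a Lipschitz constant for it. Every affine function below $\bar f$ has slope in the ball of radius $L_0$. Let $E$ be the set of points within distance $\varepsilon$ of $\Delta$ at which all $n$ given functions are more than $\varepsilon$ below $\bar f$. Then $\operatorname{vol}(E)=O(\nu)$.

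Fix $b\in\Delta$ and a supporting affine function $a$ of $f$ at $b$. Put $\psi(h)=(\bar f-a)(b+h)$ and $S=\{h:\psi(h)\le\varepsilon\}$. We have $\psi(0)=0$ and $\psi(h)\ge\operatorname{dist}(b+h,\Delta)$. So $S$ is compact and convex, has 0 in its interior, and $b+S$ lies within distance $\varepsilon$ of $\Delta$.

Say that an affine function $\ell\le\bar f$ *serves* $b$ if $\ell(b)\ge f(b)-3\varepsilon$. There are two ways to obtain one.

1. Suppose $\ell\le\bar f$ is within $\varepsilon$ of $\bar f$ at $b+h$, where $h\in S/2$. Then
$$(\ell-a)(b)=2(\ell-a)(b+h)-(\ell-a)(b+2h)\ge-2\varepsilon-\varepsilon,$$
so $\ell$ serves $b$.
2. Suppose $g\in\varepsilon S^\circ$. For $h\in S$ we have $g\cdot h-\varepsilon\le0\le\psi(h)$. Any $h\notin S$ equals $sh_0$ with $s>1$ and $\psi(h_0)=\varepsilon$, and convexity gives $\psi(h)\ge s\varepsilon\ge g\cdot h$. So the highest affine function below $\bar f$ with slope $\nabla a+g$ exists and serves $b$.

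If none of the $n$ given functions serves $b$, then $b+S/2\subset E$ by item 1. Consider two kinds of random function:

- A supporting function of $\bar f$ at a uniform point of $E$ serves $b$ with probability $\Omega(\operatorname{vol}(S)/\nu)$.
- The highest affine function below $\bar f$ with a uniform slope in the ball of radius $L_0$, discarded if none exists, serves $b$ with probability $\Omega(\varepsilon^d\operatorname{vol}(S^\circ))$.

By (9), the larger of these probabilities is $\Omega(\varepsilon^{d/2}/\sqrt\nu)$.

Take a net of $\Delta$ with mesh $\varepsilon/(2L_0)$ and $O(\varepsilon^{-d})$ points. By a union bound, $O(\sqrt\nu\,\varepsilon^{-d/2}\log(1/\varepsilon))$ independent draws of each kind serve all remaining net points with positive probability. All the functions involved are $L_0$-Lipschitz, so the error on $\Delta$ is then at most $4\varepsilon$. □

*Proof of Proposition 2.* Let $f=V(x,\cdot)$, extended to $\mathbb R^d$ as the supremum of the affine functions given by policies. Let $j$ be the largest integer with $(2\kappa)^j\le\varepsilon^{-1/2}$, and put $s=2^{j/4}\sqrt\varepsilon$. Call $b\in\Delta$ *flat* if, for every coordinate vector $e_i$, both points $b\pm se_i$ lie in $\Delta$ and

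$$f(b+se_i)+f(b-se_i)-2f(b)\le\varepsilon.\tag{10}$$

Apply Lemma 4 to a chord of $\Delta$ parallel to $e_i$, and parametrize the chord by $b_i$. The residual is then at most $4R2^{-j}$. The points within $s$ of an endpoint of a partition interval have total length at most $2s\kappa^j\le2\cdot2^{-3j/4}$.

At any other point, the left side of (10) equals $\int(s-|\tau-b_i|)_+\,f''(d\tau)$ and involves only residual mass. Its integral over these points is at most $4R2^{-j}s^2$. By Markov's inequality, (10) fails among them on a set of length at most $4R2^{-j/2}$. Integrating over chords and summing over $i$, the points that are not flat have volume $O(2^{-j/2})$.

At a flat point $b$, a supporting function is within $\varepsilon$ of $f$ at each $b\pm se_i$. By convexity, it is within $\varepsilon$ on the $\ell_1$-ball of radius $s$ around $b$. Take a maximal set of flat points at pairwise $\ell_1$-distance greater than $s$. It has $O(s^{-d})=O(2^{-j/4}\varepsilon^{-d/2})$ elements, and their supporting functions approximate $f$ within $\varepsilon$ at every flat point. Lemma 5 gives

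$$N_\alpha(4\varepsilon)=O\big(2^{-j/4}\varepsilon^{-d/2}\log(1/\varepsilon)\big).$$

Since $2^{-j}\le2\varepsilon^{1/(2\log_2(2\kappa))}$, any $\eta<1/(8\log_2(2\kappa))$ will do.

Finally, let $\Gamma$ have error at most $\varepsilon$, and let $\alpha\in\Gamma$. Then $\min_{b\in\Delta}\sup_\pi(\alpha^\pi-\alpha)\cdot b\ge-\varepsilon$. The vectors of randomized policies form a convex set, so the minimax theorem gives a policy with $\alpha^\pi\ge\alpha-2\varepsilon$ in every entry. Hence $N_{\rm avg}(3\varepsilon)\le N_\alpha(\varepsilon)$. □

## Management of a Two-State Population

With four experts, $d/2=3/2$. By Proposition 2, the discounted finch problem needs only $O(\varepsilon^{-3/2+\eta})$ vectors for some $\eta>0$, whatever probabilities the experts supply. By Proposition 1, no exponent below $3/2$ holds for all two-state, four-expert hmMDPs. This lower bound is on the size of the output, so no change to the backup, the pruning rule or the placement of grid points can avoid it.

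In the finch problem the experts agree on the rewards. Two extra states give our example the same feature. Apply Proposition 1 with discount $\gamma/2$, and rescale the rewards affinely into $[0,1]$. Now halve all transition probabilities. In model $y$, send probability $r_y(x,a)/2$ to an absorbing state Recovered, and the remainder to an absorbing state Extinct. Pay 1 per step in Recovered and nothing elsewhere. By (1), the value at discount $\gamma$ is $\gamma/(2(1-\gamma))$ times the rescaled value. All three lower bounds therefore hold at Low and High in a four-state hmMDP whose reward depends only on the observed state.

The picture changes when only one prior matters. Transition counts determine the belief, as is familiar from Bayes-adaptive MDPs (Duff 2002). At most $(H+1)^{|X|^2|A|}$ count vectors can occur within $H$ steps, and $H=O(\log(1/\varepsilon))$ steps give accuracy $\varepsilon$. On a fixed hmMDP, backward induction from one prior thus needs only polylogarithmically many backups. On the problems of Proposition 1, serving all priors takes a power of $1/\varepsilon$ vectors or grid points. This gives a provable advantage to restricting attention to reachable beliefs, the principle behind the point-based methods recommended by Chadès et al. (2012); see also Hsu, Lee, and Rong (2007).

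## Discussion

For discounted hmMDPs with $k$ models, the exponent $(k-1)/2$ supplied by convexity is the best one valid for all α-vector approximations in the class. When $k\ge3$, two observable states already force it. Yet each individual hmMDP does better by a positive power of $\varepsilon$.

Both results are asymptotic. The hard problems use many actions and finely tuned parameters, and we do not claim that elicited models behave like them. The margin in Proposition 2 is very small. For grids we have proved only the lower bound. None of the lower bounds applies to other representations of the value, such as deep networks, or to controllers that plan online.

Two questions remain. We do not know whether the exponent can approach $1/2$ with two models and only two states, because our simulation uses the odds of two models as an address and a third model as a clock. We also do not know whether Proposition 2 survives when the true model may change over time, as it would under climate change. The belief updates then need not commute, and the counting step in Lemma 4 fails.
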